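# Conditions for Almost Global Stability of Complex Droop Control with Inconsistent Voltage Setpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter concerns islanded converter networks under complex droop control, also called dispatchable virtual oscillator control (dVOC), with static lines and constant-impedance loads. He, Häberle, Subotić, and Dörfler proved that a drooped steady state is almost globally asymptotically stable if the voltage setpoints match an eigenvector of the system matrix and a connectivity margin is positive. We drop the first assumption. For arbitrary setpoints, a synchronous steady state is unique up to rotation and almost globally asymptotically stable whenever the margin exceeds an explicit penalty. The penalty vanishes for matching setpoints, so the earlier theorem is a special case, and it cannot be reduced by any constant factor. For light loading and nearly uniform relative voltage errors, we also prove stability with a negative margin. At no load and equal voltage setpoints, this raises the admissible voltage gain from the algebraic connectivity to $5/4$ times that value, also for non-uniform $r/\ell$ ratios.

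## I. Introduction

A power system formed by converters has to recover a common frequency and steady voltages after large disturbances. Its setpoints rarely solve the power-flow equations, because loads change between dispatch updates. Stability guarantees are therefore needed for drooped operating points.

For dVOC, almost global stability was first established for setpoints that solve the power-flow equations and lines with a common $r/\ell$ ratio [1]–[3]. General setpoints were treated in [4] through linear approximations. The result closest to ours is [5, Thm. 2], which admits drooped steady states and non-uniform lines but has two restrictions. First, the voltage setpoints must be *consistent*, that is, proportional to the moduli of the entries of a dominant eigenvector. This imposes $N-1$ equations on a system of $N$ converters, and its relaxation is left open in [5]. Second, the voltage gain plus a setpoint term must stay below the algebraic connectivity.

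The later global results in [6], [7] allow general setpoints but need a connection to a stiff grid. For the related networks of identical Stuart–Landau oscillators, [8, Thm. 3] again requires a gain below the algebraic connectivity, while [9] confines the initial phases to a half circle.

We address both restrictions.

- Theorem 1 gives uniqueness and almost global stability for arbitrary setpoints under one inequality at the steady state. It contains [5, Thm. 2]. Corollary 1 is a version that does not require the steady state to be known.
- Proposition 2 shows that the constant in this inequality is optimal when the voltage setpoints are unrestricted.
- Theorem 2 allows gains above the algebraic connectivity, under explicit bounds on the loading and the inconsistency.

The main tool is a new Lyapunov function in the form of a Moreau envelope [10]. The splitting of the state along the steady state and the use of monotonicity of the cubic term follow [2], [5], [7]. Theorem 2 also uses quadratic cones, as in the work of Smith [11] and in dominance theory [12].

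Section II states the problem, and Section III contains the analysis. Section IV gives examples and counterexamples, and Section V concludes.

*Notation:* We write $\Re$ for the real part, $(\cdot)^{\mathsf H}$ for the Hermitian transpose, and $\|\cdot\|$ for the Euclidean norm and its induced norm. The vector of ones is $\mathbf 1$. Derivatives and Lebesgue measure on $\mathbb C^N$ are those of $\mathbb R^{2N}$.

## II. Modeling and Stability Problem Statement

### A. Power Network

We use the model of [5]. After Kron reduction, the voltages $v\in\mathbb C^N$ of $N\ge2$ converters determine the currents $Yv$. Shunts are absorbed into the power setpoints, so $Y=Y^{\mathsf T}$ and $Y\mathbf 1=0$. For the controller angle $\varphi$, we assume that $L:=\Re(e^{j\varphi}Y)$ is the Laplacian of a connected graph. Its smallest positive eigenvalue $\lambda_2$ is the algebraic connectivity. The $r/\ell$ ratios need not agree.

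### B. Complex Droop Control

Converter $k$ obeys
$$
\dot v_k=j\omega_0v_k+\eta e^{j\varphi}\bigl(\bar\varsigma_k^\star v_k-(Yv)_k\bigr)+\eta\alpha\bigl(1-|v_k|^2/v_k^{\star2}\bigr)v_k .
$$
Here $\eta,\alpha>0$ are gains, $v_k^\star>0$ is the voltage setpoint, and $\bar\varsigma_k^\star=(p_k^\star-jq_k^\star)/v_k^{\star2}$ is the normalized power setpoint. In a frame rotating at $\omega_0$, with time scaled by $\eta$, the system is
$$
\dot v=Av-f(v),\qquad f_k(v):=\alpha|v_k|^2v_k/v_k^{\star2}, \tag{1}
$$
where $A:=e^{j\varphi}(\operatorname{diag}(\bar\varsigma_k^\star)-Y)+\alpha I$. Unlike in [5], the matrix $A$ includes $\alpha I$. Its Hermitian part is
$$
H=\operatorname{diag}(\mu_k)-L,\qquad \mu_k:=\Re(e^{j\varphi}\bar\varsigma_k^\star)+\alpha .
$$
All forward trajectories are bounded, since $\Re(v^{\mathsf H}f(v))$ is a positive definite quartic form.

### C. Statement of the Stability Problem

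A *synchronous steady state* is a vector $\phi\ne0$ such that
$$
A\phi-f(\phi)=j\omega\phi\quad\text{for some }\omega\in\mathbb R. \tag{2}
$$
It generates the solution $e^{j\omega t}\phi$ and the invariant circle $\mathcal T:=\{c\phi:|c|=1\}$. We seek conditions under which $\mathcal T$ is stable and attracts almost every trajectory, with no equality constraint on the setpoints.

## III. Stability Analysis

### A. Steady-State Indices and the Prior Result

For a synchronous steady state $\phi$, put
$$
\hat\phi:=\phi/\|\phi\|,\qquad d_k:=\alpha|\phi_k|^2/v_k^{\star2},\qquad D:=\operatorname{diag}(d_k).
$$
Our conditions involve four numbers:
$$
\begin{aligned}
\bar d&:=\hat\phi^{\mathsf H}D\hat\phi>0, &\qquad \sigma&:=\|(D-\bar dI)\hat\phi\|,\\
\beta&:=\|(H-D)\hat\phi\|, & h&:=\max\{w^{\mathsf H}Hw:\ \|w\|=1,\ \phi^{\mathsf H}w=0\}.
\end{aligned}
$$

The first two are the mean and standard deviation of the $d_k$ with weights $|\hat\phi_k|^2$. Thus $\sigma$ measures how much the relative voltage errors differ between converters.

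The number $\beta$ measures loading. For an inductive network with $\varphi=\pi/2$, it is the weighted root mean square of the normalized active powers $p_k/|\phi_k|^2$ injected into the lines.

The number $-h$ is a connectivity margin. Suppose that the phases of $\phi$ differ by at most $\bar\delta<\pi/2$ and that its amplitude ratios are at least $1-\bar\gamma>0$. Lemma 1 in the Appendix then gives
$$
h\le\max_k\mu_k-\tfrac{1+\cos\bar\delta}{2}(1-\bar\gamma)^2\lambda_2. \tag{3}
$$

The result [5, Thm. 2] assumes consistent setpoints and
$$
\max_k\mu_k<\tfrac{1+\cos\bar\delta}{2}(1-\bar\gamma)^2\lambda_2. \tag{4}
$$
Its steady state has $|\phi_k|/v_k^\star$ independent of $k$ [5, Prop. 1]. Its hypotheses therefore imply $\sigma=0$ and $h<0$.

### B. Existence of a Synchronous Steady State

It is assumed in [5] that $A$ has an eigenvalue with positive real part. Apart from at most $N$ values of $\alpha$, this alone guarantees a steady state. The proof is a degree argument of the kind used in global Hopf bifurcation [13].

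**Proposition 1.** *If $A$ has an eigenvalue with positive real part and none on the imaginary axis, then (1) has a synchronous steady state.*

*Proof.* For $\rho\ge0$, the map $z\mapsto Az-\rho f(z)$ on the unit sphere commutes with phase rotations. It thus induces a vector field $X_\rho$ on the projective space $\mathbb{CP}^{N-1}$. The zeros of $X_\rho$ are the points where $Az-\rho f(z)=\lambda z$ for some $\lambda\in\mathbb C$. At such a point, $\Re\lambda$ equals
$$
g_\rho(z):=\Re\bigl(z^{\mathsf H}(Az-\rho f(z))\bigr).
$$

Suppose that (2) has no solution. Then no zero of $X_\rho$ lies in $\{g_\rho=0\}$. Indeed, for $\rho>0$ such a zero would give the steady state $\sqrt\rho\,z$, and for $\rho=0$ an imaginary eigenvalue. By homotopy invariance, the total index of $X_\rho$ on $\{g_\rho>0\}$ does not depend on $\rho$. It is zero, because this set is empty for large $\rho$.

To compute the index at $\rho=0$, we may perturb $A$ slightly so that its eigenvalues are simple. The zeros are then the eigenlines. Each has index $+1$, since the linearization there is complex linear and invertible. The total index is therefore the number of eigenvalues with positive real part, which is a contradiction. ∎

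### C. Conditions for Stability

**Condition 1.** The synchronous steady state $\phi$ satisfies
$$
h+\frac{\sigma_0(2\beta-\sigma_0)}{\bar d}<0,\qquad \sigma_0:=\min\{\sigma,\beta\}. \tag{5}
$$

The penalty in (5) is at most $2\beta\sigma/\bar d$, so inconsistency costs margin only in combination with loading. In particular, the hypotheses of [5, Thm. 2] imply Condition 1. The penalty is also at most $\beta^2/\bar d$. Hence
$$
h+\beta^2/\bar d<0
$$
is sufficient, however inconsistent the setpoints are.

**Definition 1** (see [1], [5]). The system is *almost globally asymptotically stable* with respect to $\mathcal T$ if $\mathcal T$ is Lyapunov stable and attracts all initial states outside a set of measure zero.

For a unit vector $e$ and $\tau>0$, let $P_\tau(e):=I-(1+\tau)ee^{\mathsf H}$. We abbreviate $P_\tau:=P_\tau(\hat\phi)$.

**Theorem 1.** *Let $\phi$ be a synchronous steady state that satisfies Condition 1 or, more generally,*
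$$
P_\tau A+A^{\mathsf H}P_\tau\prec0\quad\text{for some }\tau>0. \tag{6}
$$
*Then $\phi$ is the only synchronous steady state up to phase rotation, and every trajectory of (1) converges to $\mathcal T$ or to the origin. The system is almost globally asymptotically stable with respect to $\mathcal T$.*

*Proof.* Passing to a frame rotating at $\omega$ replaces $A$ by $A-j\omega I$ and affects neither (5) nor (6). Scaling $v$ and $v^\star$ in (1) by a common factor does not affect them either. We may thus assume
$$
\|\phi\|=1,\qquad A\phi=f(\phi)=D\phi. \tag{7}
$$

We first show that (5) implies (6). By Lemma 2, (6) holds if
$$
h+\frac{(2\tau\beta+|1-\tau|\sigma)^2}{4\tau\bar d}<0 .
$$
This is exactly (5) if we take $\tau=1$ when $\sigma\ge\beta$, and $\tau=\sigma/(2\beta-\sigma)$ when $0<\sigma<\beta$. When $\sigma=0$, it follows from $h<0$ for small $\tau$.

Now consider the function
$$
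V(v):=\min_{c\in\mathbb C}\Bigl\{\tfrac12\|v-c\phi\|^2+\frac{\tau}{4(1+\tau)}\bigl(1-|c|^2\bigr)^2\Bigr\}. \tag{8}
$$
It is nonnegative, radially unbounded, and zero exactly on $\mathcal T$. Up to terms affine in $c$, the expression in braces is $(2|c|^2+\tau|c|^4)/(4+4\tau)$, which is strongly convex. The minimizer $c=c(v)$ is therefore unique and smooth in $v$. It is determined by
$$
c+\tau|c|^2c=(1+\tau)\phi^{\mathsf H}v, \tag{9}
$$
and the gradient of $V$ is $v-c\phi$.

Set $z:=v-|c|^2c\,\phi$. By (9),
$$
P_\tau z=v-(1+\tau)(\phi^{\mathsf H}v)\phi+\tau|c|^2c\,\phi=v-c\phi .
$$
By (7), $f(c\phi)=|c|^2c\,A\phi$, so that (1) can be written as
$$
\dot v=Az-\bigl(f(v)-f(c\phi)\bigr).
$$
Together these give the identity
$$
\dot V=\Re(z^{\mathsf H}P_\tau Az)-\Gamma(c),\qquad \Gamma(c):=\Re\bigl[(v-c\phi)^{\mathsf H}(f(v)-f(c\phi))\bigr]. \tag{10}
$$
The map $f$ is monotone, because for $a,b\in\mathbb C$,
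$$
\Re\bigl[\overline{(a-b)}(|a|^2a-|b|^2b)\bigr]=\tfrac12(|a|^2+|b|^2)|a-b|^2+\tfrac12(|a|^2-|b|^2)^2. \tag{11}
$$
Hence $\Gamma(c)\ge0$. Under (6) we obtain $\dot V\le0$, with equality only if $z=0$. In that case also $P_\tau z=0$, so $v=c\phi=|c|^2c\,\phi$, and $v\in\mathcal T\cup\{0\}$.

Thus $\mathcal T$ is Lyapunov stable. By LaSalle's principle and the connectedness of limit sets, every trajectory converges to $\mathcal T$ or to $0$. This also excludes any other synchronous steady state.

Finally, we use the inertia theorem [14]: if $P$ is Hermitian and $PA+A^{\mathsf H}P\prec0$, then $A$ has no imaginary eigenvalue, and it has as many eigenvalues with positive real part as $P$ has negative eigenvalues. The origin is therefore hyperbolic, with two real unstable directions. Its stable manifold has measure zero. ∎

Combining Theorem 1 with Proposition 1 gives a test on the system data alone.

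**Corollary 1.** *Let $e$ be a unit vector with $|e_k|=v_k^\star/\|v^\star\|$ and arbitrary phases, and let $r:=\|Ae-(e^{\mathsf H}Ae)e\|$. Suppose that, for some $\tau,\nu>0$,*
$$
P_\tau(e)A+A^{\mathsf H}P_\tau(e)\preceq-2\nu I,\qquad (1+\tau)\|A\|\,r<\nu^2 .
$$
*Then a synchronous steady state exists, and the conclusions of Theorem 1 hold.*

*Proof.* The inertia theorem and Proposition 1 yield a steady state. Write it as $\phi=me+w$ with $e^{\mathsf H}w=0$. Since $f(me)$ is a multiple of $e$, (2) and monotonicity give
$$
0\le\Re(w^{\mathsf H}f(\phi))=\Re(w^{\mathsf H}A\phi)\le r|m|\|w\|-\nu\|w\|^2 .
$$
Therefore $\|P_\tau(\hat\phi)-P_\tau(e)\|=(1+\tau)\|w\|/\|\phi\|\le(1+\tau)r/\nu$, and (6) follows. ∎

Consistency in the sense of [5] allows the choice $r=0$. Corollary 1 replaces this equation by an inequality.

### D. Gains Above the Algebraic Connectivity

Inequality (6) forces $h<0$. The next condition allows $h\ge0$. Let $d_{\min}:=\min_kd_k$ and $\epsilon:=\max_kd_k-d_{\min}$.

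**Condition 2.** The synchronous steady state $\phi$ satisfies
$$
5\max\{h,0\}+4\beta+3\epsilon<d_{\min}. \tag{12}
$$

For example, take zero power setpoints and $v^\star=\mathbf 1$. Then $\phi=\mathbf 1$ has $d_k=\alpha$, $\beta=\epsilon=0$, and $h=\alpha-\lambda_2$. Inequality (4) requires $\alpha<\lambda_2$, whereas (12) reads $\alpha<\frac54\lambda_2$. The imaginary part of $e^{j\varphi}Y$ is unrestricted, so (1) need not be a gradient system.

**Theorem 2.** *Under Condition 2, the system (1) is almost globally asymptotically stable with respect to $\mathcal T$.*

Other steady states can exist in this regime. We show that every trajectory not attracted by $\mathcal T$ ends up in a small ball, and that the trajectories remaining in this ball form a null set.

*Proof.* Assume (7), and scale time so that $d_{\min}=1$. Only upper bounds on $h$ and $\epsilon$ are used below. We may therefore enlarge them so that $h\ge0$, $\epsilon>0$, and still
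$$
\theta:=1-5h-4\beta-3\epsilon>0 .
$$
Note that $\bar d\ge1$ and $\sigma\le\epsilon/2$. Write $v=m\phi+w$ with $\phi^{\mathsf H}w=0$, and put
$$
x:=|m|^2,\qquad s:=\|w\|^2,\qquad y:=\|v\|^2=x+s .
$$
Since $d_{\min}>0$, no $\phi_k$ vanishes. Let $u_k:=v_k/\phi_k$, and let $\langle\cdot\rangle$ denote the average with weights $|\phi_k|^2$. Then $\langle\bar u(u-m)\rangle=\langle|u|^2-x\rangle=s$. By (11) and Jensen's inequality,
$$
\Gamma(c)\ge\tfrac12|c|^2\|v-c\phi\|^2\quad(c\in\mathbb C),\qquad \Gamma(m)\ge s^2+\tfrac12xs. \tag{13}
$$

*Step 1: An absorbing set.* Since $\phi^{\mathsf H}(H-D)\phi=0$, we have
$$
v^{\mathsf H}(H-D)v\le2\beta\sqrt{xs}+(h-1)s\le\beta y .
$$
Consequently,
$$
\tfrac12\dot y\le\beta y+\langle d(|u|^2-|u|^4)\rangle\le(1+\beta)y-y^2+\epsilon/4,
$$
which is negative for $y\ge2$. For $y\le2$ we have $|1-x|\le1$, so
$$
\begin{aligned}
\tfrac12\dot s&=w^{\mathsf H}Hw+(1-x)\Re(m\,w^{\mathsf H}D\phi)-\Gamma(m)\\
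&\le hs+\tfrac\epsilon2\sqrt{xs}-\tfrac12xs-s^2\le hs-s^2+\epsilon^2/8 .
\end{aligned}
$$
This is negative for $s\ge\bar s:=h+\frac25\epsilon$. Hence every trajectory enters $\mathcal K:=\{y\le2,\ s\le\bar s\}$ and stays there.

Define the ball $\mathcal B:=\{y\le\frac43\bar s\}$. Since $\bar s<\frac15$,
$$
(1+\epsilon)y\le\tfrac43\bigl(h+\tfrac35\epsilon\bigr)\quad\text{on }\mathcal B. \tag{14}
$$

*Step 2: An invariant cone.* Consider an equation $\dot\zeta=A\zeta-T\zeta$, where $T$ acts on the $k$th component as a symmetric positive semidefinite map of $\mathbb R^2$ with norm at most $\kappa d_k|u_k|^2$. The system (1) itself has this form with $\kappa=1$. Its variational equation has this form with $\kappa=3$.

Write $\zeta=n\phi+\zeta_\perp$ with $\phi^{\mathsf H}\zeta_\perp=0$, and let
$$
Q_\tau(\zeta):=-\zeta^{\mathsf H}P_\tau\zeta=\tau|n|^2-\|\zeta_\perp\|^2 .
$$
With $a:=(1+\tau)n\phi$, we have $P_\tau\zeta=\zeta-a$. Completing the square gives
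$$
\Re[(\zeta-a)^{\mathsf H}T\zeta]\ge-\tfrac14\Re(a^{\mathsf H}Ta)\ge-\tfrac14(1+\tau)^2\kappa(1+\epsilon)y\,|n|^2 .
$$
With Lemma 2, we obtain
$$
\begin{aligned}
\tfrac12\dot Q_\tau\ge{}&\bigl[\tau-\tfrac14(1+\tau)^2\kappa(1+\epsilon)y\bigr]|n|^2-h\|\zeta_\perp\|^2\\
&-\bigl(2\tau\beta+\tfrac12|1-\tau|\epsilon\bigr)|n|\,\|\zeta_\perp\| .
\end{aligned} \tag{15}
$$

Take $\zeta=v$, $\kappa=1$, and $\tau=3$. At points of $\mathcal B$ with $s\le3x$, (14) and (15) yield
$$
\tfrac12\dot Q_3\ge\bigl[3-\tfrac{16}3(h+\tfrac35\epsilon)-3h-\sqrt3(6\beta+\epsilon)\bigr]x\ge3\theta x. \tag{16}
$$
Every nonzero point of $\mathcal K$ with $s=3x$ lies in $\mathcal B$ and has $x>0$. Hence a trajectory in $\mathcal K$ cannot leave the cone $\mathcal C:=\{s<3x\}$. It cannot converge to the origin within $\mathcal C$ either, since $Q_3(v)$ would eventually be positive and increasing by (16).

*Step 3: Convergence within the cone.* Use (8) with $\tau=1$; the identity (10) does not depend on (6). Put $R:=|c|^2$. By (9), $m=\frac12c(1+R)$, and $z=n\phi+w$ with $n=\frac12c(1-R)$. Moreover, $\|v-c\phi\|^2=s+|n|^2$. Now (10), (13), and Lemma 2 give
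$$
\dot V\le hs+2\beta|n|\sqrt s-F,\qquad F:=(1+\tfrac12R)|n|^2+\tfrac12Rs .
$$
In $\mathcal C$ we have $|n|^2\ge\frac13s(1-R)^2/(1+R)^2$, and therefore
$$
F-\frac s4\ge s\,\frac{(1-3R)^2+8R^3}{12(1+R)^2}\ge0 .
$$
Since also $F\ge|n|^2$, it follows that
$$
\dot V\le-(1-4h-4\beta)F\le-\theta\max\{s/4,|n|^2\}\quad\text{in }\mathcal C .
$$
The cone $\mathcal C$ is a neighborhood of $\mathcal T$, so $\mathcal T$ is Lyapunov stable. The right-hand side vanishes only for $z=0$, that is, on $\mathcal T\cup\{0\}$. By LaSalle's principle and Step 2, every trajectory that meets $\mathcal K\cap\mathcal C$ converges to $\mathcal T$.

*Step 4: The remaining trajectories.* Any other trajectory eventually satisfies $3x\le s\le\bar s$, and so remains in $\mathcal B$. Apply (15) to the variational equation at any point of $\mathcal B$, with $\kappa=3$ and $\tau=1$. By (14),
$$
\tfrac12\dot Q_1\ge\bigl(1-4h-\tfrac{12}5\epsilon-\beta\bigr)|n|^2-(h+\beta)\|\zeta_\perp\|^2\ge(h+\beta+\theta)Q_1 .
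$$
By Lemma 3, the initial states of these trajectories form a set of measure zero. ∎

**Remark 1.** The proofs of Proposition 1 and Theorems 1 and 2 apply to any complex matrix $A$ and any $f_k(v)=a_k|v_k|^2v_k$ with $a_k>0$. One sets $H=(A+A^{\mathsf H})/2$ and $d_k=a_k|\phi_k|^2$. Converter-specific parameters $\eta_k$, $\alpha_k$, and $\varphi_k$ are thus covered as well.

## IV. Case Studies

The examples are analytical. Given $Y$, $\varphi$, $\alpha$, a vector $\phi$ without zero entries, and numbers $d_k>0$, the setpoints
$$
v_k^\star=|\phi_k|\sqrt{\alpha/d_k},\qquad e^{j\varphi}\bar\varsigma_k^\star=e^{j\varphi}(Y\phi)_k/\phi_k+d_k-\alpha \tag{17}
$$
make $\phi$ a synchronous steady state with these $d_k$ and with $\omega=0$.

### A. A Loaded Non-Uniform Network

Consider three buses with $\varphi=\pi/3$. Let the rotated admittance be $10+5j$ on line 1–2 and $10$ on the other two lines, so that $\lambda_2=30$. Take $\phi=(1,1,e^{j\delta})$ with $\sin\delta=0.05$, and choose the power setpoints by (17). Then $\beta^2=1/2$, and (3) gives $h\le\max_kd_k-29.95$.

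- For $v^\star=(1.05,1,0.95)$ and $\alpha=27$, we have $h<-0.03$ and $\beta^2/\bar d<0.02$. Theorem 1 applies, although $\sigma\ne0$.
- For $v^\star=(1,1,0.98)$ and $\alpha=33$, we have $h<4.42$ and $\epsilon<1.37$. The left-hand side of (12) is below $29.1$, while $d_{\min}=33$. Theorem 2 applies, although $\sigma\ne0$ and (4) fails.

### B. Optimality of the Constant in Condition 1

**Proposition 2.** *Let $0<C<1$. For every sufficiently small $\delta>0$, there is a system (1) with real $e^{j\varphi}Y$ and a synchronous steady state with equal amplitudes and phase spread $\delta$, such that:*

1. *$h+C\beta^2/\bar d<0$;*
2. *inequality (4) holds with $\bar\delta=\delta$ and some $\bar\gamma\in(0,1)$;*
3. *the origin is exponentially stable.*

Almost global stability fails in these systems. Hence the penalty in (5) cannot be multiplied by any constant below one. Likewise, (4), evaluated at the steady state, is not sufficient once consistency is dropped. The construction uses many converters and very uneven voltage setpoints.

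*Proof.* Fix $\delta\in(0,\pi/4)$ with $1-\tan^2\delta>C$. The number $\xi_0:=\cos2\delta/\cos\delta$ satisfies
$$
0<\xi_0<\tfrac12(3\cos\delta-1)<\cos\delta,\qquad \frac{\xi_0(\cos\delta-\xi_0)}{\sin^2\delta}=1-\tan^2\delta .
$$
We can therefore choose $\xi$ with
$$
\xi_0<\xi<\tfrac12(3\cos\delta-1),\qquad \xi(\cos\delta-\xi)>C\sin^2\delta .
$$
Let $N=n+1$, $e^{j\varphi}Y=NI-\mathbf 1\mathbf 1^{\mathsf T}$, $\phi=(1,\dots,1,e^{j\delta})$, and $d_N=n\xi$. Define $A$ through the second formula in (17). All three claims are open conditions, so it suffices to verify them for $d_1=\dots=d_n=0$ and then make these numbers slightly positive.

On the vectors supported on the first $n$ nodes with zero sum, $A$ acts as multiplication by $-n-e^{j\delta}$. The orthogonal complement is invariant and contains $\phi$. In the coordinates $(v_1/\phi_1,v_N/\phi_N)$, $A$ acts on it as
$$
\begin{bmatrix}-e^{j\delta}&e^{j\delta}\\ ne^{-j\delta}&n(\xi-e^{-j\delta})\end{bmatrix}.
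$$
As $n\to\infty$, the eigenvalues of this matrix are
$$
n(\xi-e^{-j\delta})+O(1)\qquad\text{and}\qquad \frac{\xi e^{j\delta}}{e^{-j\delta}-\xi}+O(1/n).
$$
For large $n$, their real parts have the signs of $\xi-\cos\delta$ and $\cos2\delta-\xi\cos\delta$. Both are negative, which proves claim 3.

The trace of $H$ on the same two-dimensional space is $n\xi-N\cos\delta$, and $\hat\phi^{\mathsf H}H\hat\phi=\bar d=n\xi/N$. Hence $h=n\xi-N\cos\delta-\bar d$. The entries of $(H-D)\phi$ have modulus $\sin\delta$ for $k\le n$ and $n\sin\delta$ for $k=N$, so $\beta^2=n\sin^2\delta$. Thus
$$
-h\bar d/\beta^2\to\xi(\cos\delta-\xi)/\sin^2\delta>C,
$$
which proves claim 1.

Finally, $\lambda_2=N$ and $\max_k\mu_k=n(1-\cos\delta+\xi)<\frac12(1+\cos\delta)N$. This gives claim 2 for small $\bar\gamma$. ∎

### C. A Limit on the Voltage Gain

We do not know whether the no-load factor $5/4$ is optimal, but it cannot exceed $2$. This follows from the splay states of globally coupled oscillators, whose stability was studied in [15].

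Take $N=3$, zero power setpoints, $v^\star=\mathbf 1$, and $e^{j\varphi}Y=(1+jb)(3I-\mathbf 1\mathbf 1^{\mathsf T})$. Let $\alpha>2\lambda_2=6$ and $R:=\alpha-3$. Then $v_k=\sqrt{R/\alpha}\,e^{2\pi jk/3}$ is a synchronous steady state. In its rotating frame, the Fourier coefficients of a perturbation satisfy, to first order,
$$
\dot a_1=-R(a_1+\bar a_1),\qquad 
\frac{d}{dt}\begin{bmatrix}a_0\\ \bar a_2\end{bmatrix}=\begin{bmatrix}3-R+3jb&-R\\-R&-R\end{bmatrix}\begin{bmatrix}a_0\\ \bar a_2\end{bmatrix}.
$$
As $b\to\infty$, the real parts of the eigenvalues of this matrix tend to $3-R<0$ and $-R<0$. For large $b$, the splay circle is therefore a second attractor.

## V. Conclusion

For static networks, the consistency assumption of [5] can be replaced by an explicit penalty on the connectivity margin. The penalty vanishes in the consistent case, and its constant is optimal over unrestricted voltage setpoints. Under explicit bounds on loading and inconsistency, almost global stability also extends to gains above the algebraic connectivity. The best no-load factor for general impedance angles lies between $5/4$ and $2$, and its exact value remains open.

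## Appendix

**Lemma 1.** *If the phases of $\phi$ differ by at most $\bar\delta<\pi/2$ and $|\phi_k|/|\phi_l|\ge1-\bar\gamma>0$ for all $k,l$, then (3) holds.*

*Proof.* Let $e:=\mathbf 1/\sqrt N$, and let $w$ be a unit vector orthogonal to $\phi$. By Bessel's inequality,
$$
w^{\mathsf H}Lw\ge\lambda_2(1-|e^{\mathsf T}w|^2)\ge\lambda_2|e^{\mathsf T}\hat\phi|^2 .
$$
The phases of $\phi$ lie in an arc of length $\bar\delta$. Projecting onto its bisector gives $|e^{\mathsf T}\hat\phi|\ge(1-\bar\gamma)\cos(\bar\delta/2)$. Since $H\preceq(\max_k\mu_k)I-L$, (3) follows. ∎

**Lemma 2.** *Assume (7), and let $\zeta=n\phi+\zeta_\perp$ with $\phi^{\mathsf H}\zeta_\perp=0$. For every $\tau>0$,*
$$
\Re(\zeta^{\mathsf H}P_\tau A\zeta)\le h\|\zeta_\perp\|^2+(2\tau\beta+|1-\tau|\sigma)|n|\,\|\zeta_\perp\|-\tau\bar d\,|n|^2 .
$$

*Proof.* We have $P_\tau\zeta=\zeta_\perp-\tau n\phi$, $A\phi=D\phi$, and $A^{\mathsf H}\phi=D\phi+2(H-D)\phi$. The left-hand side therefore equals
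$$
\zeta_\perp^{\mathsf H}H\zeta_\perp-\tau\bar d\,|n|^2+\Re\Bigl[n\,\zeta_\perp^{\mathsf H}\bigl((1-\tau)(D-\bar dI)-2\tau(H-D)\bigr)\phi\Bigr].
$$
The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 3.** *Let $\dot v=G(v)$ be a forward complete $C^1$ system with Jacobian $G'$, and let $\mathcal B$ be a closed ball. Let $Q$ be a real quadratic form with $Q(\zeta_0)>0$ for some $\zeta_0$. Suppose that, for some $\nu>0$,*
$$
\nabla Q(\zeta)\cdot G'(v)\zeta\ge\nu Q(\zeta)\quad\text{for all }v\in\mathcal B\text{ and all }\zeta .
$$
*Then the initial states whose trajectories eventually remain in $\mathcal B$ form a set of measure zero.*

*Proof.* Let $Z$ be the closed set of states whose entire forward trajectory lies in $\mathcal B$. Let $\zeta(t)$ be the difference of two trajectories starting in $Z$. Integrating the hypothesis along the segment between them gives $\frac{d}{dt}Q(\zeta)\ge\nu Q(\zeta)$. Since $\zeta$ is bounded, $Q(\zeta(0))\le0$.

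Every line parallel to $\zeta_0$ thus meets $Z$ at most once, so $Z$ has measure zero by Fubini's theorem. The set in the statement is the union of the preimages of $Z$ under the flow at times $0,1,2,\dots$. These maps are diffeomorphisms onto their images, so the union has measure zero. ∎

## References

[1] M. Colombino, D. Groß, J.-S. Brouillon, and F. Dörfler, "Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters," *IEEE Trans. Autom. Control*, vol. 64, no. 11, pp. 4496–4511, 2019.

[2] D. Groß, M. Colombino, J.-S. Brouillon, and F. Dörfler, "The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, pp. 1148–1160, 2019.

[3] I. Subotić, D. Groß, M. Colombino, and F. Dörfler, "A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems," *IEEE Trans. Autom. Control*, vol. 66, no. 12, pp. 5909–5924, 2021.

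[4] X. He, V. Häberle, and F. Dörfler, "Complex-frequency synchronization of converter-based power systems," arXiv:2208.13860, 2022.

[5] X. He, V. Häberle, I. Subotić, and F. Dörfler, "Nonlinear stability of complex droop control in converter-based power systems," arXiv:2210.16288, 2022.

[6] X. He, L. Huang, I. Subotić, V. Häberle, and F. Dörfler, "Quantitative stability conditions for grid-forming converters with complex droop control," arXiv:2310.09933, 2023.

[7] X. He and F. Dörfler, "Passivity and decentralized stability conditions for grid-forming converters," arXiv:2310.09935, 2023.

[8] N. Pouradier Duteil, D. Poyato, and D. N. Reynolds, "Graph-induced rotational twisted states in systems of identical oscillators," arXiv:2607.11833, 2026.

[9] K.-W. Chen and T.-Y. Hsiao, "Global complete synchronization in networks of identical Stuart–Landau oscillators," arXiv:2601.10234, 2026.

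[10] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.

[11] R. A. Smith, "Existence of periodic orbits of autonomous ordinary differential equations," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 85, pp. 153–172, 1980.

[12] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Autom. Control*, vol. 64, no. 6, pp. 2340–2351, 2019.

[13] J. C. Alexander and J. A. Yorke, "Global bifurcations of periodic orbits," *Amer. J. Math.*, vol. 100, pp. 263–292, 1978.

[14] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, pp. 72–84, 1962.

[15] V. Hakim and W.-J. Rappel, "Dynamics of the globally coupled complex Ginzburg–Landau equation," *Phys. Rev. A*, vol. 46, pp. R7347–R7350, 1992.
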